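# THE NUMBER OF SUBPROBLEMS NEEDED BY DETERMINISTIC TWO-BLOCK CONVEX DECOMPOSITION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constant factors, how many subproblems a deterministic decomposition method must solve in the worst case to minimize the sum of two closed proper convex functions on $R^n$. We assume that one function is $L$-Lipschitz, that the sum has a minimizer of norm at most $R$, and that the required accuracy is $\varepsilon\le LR/2$. The number is then of order $n\log(1+LR/(n\varepsilon))$ for every $n$. The lower bound holds even if every subproblem is solved exactly and combines one of the two functions with an arbitrary supercoercive convex model. The upper bound uses only linear models, one proximal parameter, and approximate solutions that satisfy an $\varepsilon/4$-subgradient condition. We also find the order of the number of subproblems needed to approximate a proximal point of the sum.

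AMS Mathematics Subject Classification: 90C25, 90C60, 49M27.

*Key words and phrases*: convex programming, decomposition method, proximal point method, approximate subdifferential, oracle complexity, log-concave measure.

## 1. Introduction

A decomposition method replaces a structured optimization problem by a sequence of subproblems, each involving only one part of the data. When the subproblems are expensive, their number is the natural measure of the cost of the method.

The classical schemes coordinate the parts by prices, see Dantzig and Wolfe [6], or by fixing the linking variables, see Benders [3]. Operator splitting methods add a quadratic term, see [13]. The alternating linearization method of Kiwiel, Rosa and Ruszczyński [11] combines this term with a linear model of the other part, and it has been extended to many blocks, see [8]. Li, Pang and Xia [12] proposed to build the linear models from approximate solutions and approximate subgradients. For later work on inexact proximal steps see [2, 17]. These choices raise a common question: how much is lost by using approximate solutions and linear models in place of exact solutions and richer models?

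We answer this question for deterministic methods and the problem

$$\min_{x\in R^n} F(x)=h(x)+f(x). \tag{1}$$

Let $\mathcal P(n,L,R)$ be the class of problems (1) in which $f:R^n\to R$ is convex and $L$-Lipschitz, $h$ is closed, proper and convex, and $F$ has a minimizer $x^*$ with $\|x^*\|\le R$. Norms are Euclidean and logarithms are natural.

A *query* $(\varphi,m)$ consists of a choice $\varphi\in\{f,h\}$ and a closed proper convex *model* $m$ that is supercoercive, i.e., $m(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. It poses one of the following subproblems:

$$\begin{array}{ll} h\text{-subproblem} & \min_x\ h(x)+m(x),\\ f\text{-subproblem} & \min_x\ f(x)+m(x).\end{array}$$

For $\delta\ge0$, a *$\delta$-answer* consists of a point $z$, the value $\varphi(z)$ and a vector $g$ such that

$$g\in\partial_\delta\varphi(z),\qquad -g\in\partial m(z). \tag{2}$$

An answer is *exact* if $\delta=0$. Exact answers exist whenever $\varphi$ or $m$ is finite-valued, which covers all queries in our proofs. Condition (2) is the one from which the linear models of [12] are built. It implies that $z$ is a $\delta$-minimizer of the subproblem, but it is stronger than that property.

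Queries include proximal steps in any metric, pricing problems over bounded sets, and subproblems with cutting plane models and trust regions. If $m$ is the indicator function of a point, the query is a subgradient evaluation.

Let $N(n,L,R,\varepsilon)$ be the least $N$ for which some deterministic method, using at most $N$ exactly answered queries, returns a point $\hat x$ with $F(\hat x)-\min F\le\varepsilon$. The method knows $n,L,R,\varepsilon$, and it must succeed on all of $\mathcal P(n,L,R)$ and for all valid answers. Its memory and its other computations are unrestricted. Our main result is that

$$N(n,L,R,\varepsilon)=\Theta\Big(n\log\Big(1+\frac{LR}{n\varepsilon}\Big)\Big)\qquad\text{for all } n\ge1,\ \ 0<\varepsilon\le LR/2, \tag{3}$$

with absolute constants. Linear models and $\varepsilon/4$-answers suffice to attain this order.

Two upper bounds are classical. Averaged Douglas–Rachford iterates need $O(LR/\varepsilon)$ subproblems, see [7]. For Lipschitz functions, the center of gravity method needs $O(n\log(LR/\varepsilon))$ subgradients, see [16].

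The closest lower bound is that of Woodworth and Srebro [20], who proved that $\Omega(LR/\varepsilon)$ subgradient and Euclidean proximal queries are necessary. Arjevani and Shamir [1] obtained a related bound on communication rounds. Both constructions need a dimension of order at least $LR/\varepsilon$, so in $R^n$ they give no more than $\Omega(n)$, however small $\varepsilon$ is. The fixed-dimensional lower bound of Nemirovski and Yudin [16] does not apply, since one exact subproblem minimizes any single function. The communication bound of Tsitsiklis and Luo [19] counts bits, whereas every answer here contains whole vectors. To our knowledge, the lower bound in (3) for $\varepsilon\ll LR/n$ is new even for Euclidean proximal queries.

The lower bound is the main contribution. Nesting rescaled copies of the high-dimensional example would spend a factor of order $n$ in accuracy on every $n$ queries, and would thus lose a factor $\log n$. Our adversary spends only a factor $1-O(1/n)$ per query on average. It maintains a convex set of possible minimizers and a convex set of possible multipliers, and measures them jointly by an entropy maximization problem.

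We count subproblems only and do not bound arithmetic work. Our lower bound does not cover randomized methods.

Section 2 presents an approximate algorithm that attains the upper bound. Section 3 describes the adversary. Section 4 analyzes it and completes the proof of (3).

## 2. Approximate Linearization Decomposition Algorithm with Centroid Steps

One pair of linearized subproblems yields a deep cut in the space of proximal centers. We use these cuts to reweight a Gaussian density, and take its centroid as the next center.

**Notations**

| | |
|---|---|
| $\mu,\ \rho$ | $\mu=L/R$ and $\rho=(\varepsilon/(2\mu))^{1/2}$ |
| $w^k$ | Proximal center |
| $(z_f^k,g_f^k),\ (z_h^k,g_h^k)$ | $\delta$-answers to the two subproblems |
| $\widetilde f_k$ | Linear model $f(z_f^k)+\langle g_f^k,\cdot-z_f^k\rangle$ |
| $r^k$ | Residual $z_f^k-z_h^k$ |
| $\ell_k$ | Cut $\ell_k(u)=\langle r^k,w^k-u\rangle-\Vert r^k\Vert^2$ |
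| $p_k$ | Integrable log-concave weight on $R^n$ |

**Algorithm I: approximate linearization decomposition with centroid steps.**

**Step 0:** `Initialization`
Let $p_0$ be the density of the Gaussian law $\mathcal N(0,(\rho^2+4R^2/n)I)$, and set $k=1$.

**Step 1:** `The f-subproblem`
Let $w^k$ be the centroid of $p_{k-1}$. Obtain a $\delta$-answer $(z_f^k,g_f^k)$ to the query $(f,\frac\mu2\|\cdot-w^k\|^2)$.

**Step 2:** `The h-subproblem`
Obtain a $\delta$-answer $(z_h^k,g_h^k)$ to the query $(h,\widetilde f_k+\frac\mu2\|\cdot-z_f^k\|^2)$.

**Step 3:** `Stopping test`
Find weights $\lambda_1,\dots,\lambda_k\ge0$ with sum $1$ that attain

$$G_k=\min_\lambda\ \max_{\|u\|\le2R}\ \sum_{j=1}^k\lambda_j\ell_j(u).$$

If $G_k\le\rho^2$, return $\hat x=\sum_j\lambda_jz_h^j$.

**Step 4:** `Update the weight`
With $a^k=r^k/\|r^k\|$ and $t_+=\max\{t,0\}$, put

$$p_k(u)=p_{k-1}(u)\exp\big(-(1-\langle a^k,w^k-u\rangle/\rho)_+\big).$$

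Increase $k$ by one and go to Step 1.

**End of Algorithm I**

**Remarks**

(i) By (2), $g_f^k=\mu(w^k-z_f^k)$ and $g_f^k+g_h^k=\mu r^k$. A linear model of $h$ in Step 1 would only translate the center, so it is absorbed in $w^k$.

(ii) If $r^k=0$, then $G_k\le0$ and the algorithm stops. Hence Step 4 is well defined.

(iii) Steps 1 and 2 evaluate the Douglas–Rachford map [13]. Cuts for nonexpansive maps were used in [9], Step 3 is an accuracy certificate in the sense of [15], and the Gaussian comparison in Lemma 2 follows an idea from online learning, see [10].

(iv) We use Grünbaum's inequality in the following form, see [14]: under a log-concave probability density, a closed halfspace that contains the centroid has mass at least $1/e$.

**Lemma 1.** *If Algorithm I stops, then $F(\hat x)-\min F\le\varepsilon/2+2\delta$.*

*Proof.* Let $\|v\|\le L$. The two $\delta$-subgradient inequalities at $x^*$ and Remark (i) give

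$$\begin{aligned}
f(z_f^j)+h(z_h^j)-\langle v,r^j\rangle-F(x^*)
&\le\langle g_f^j,z_f^j-x^*\rangle+\langle g_h^j,z_h^j-x^*\rangle-\langle v,r^j\rangle+2\delta\\
&=\langle g_f^j-v,r^j\rangle+\mu\langle r^j,z_h^j-x^*\rangle+2\delta\\
&=\mu\,\ell_j(x^*+v/\mu)+2\delta .
\end{aligned}$$

Put $\bar r=\sum_j\lambda_jr^j$ and choose $v$ with $-\langle v,\bar r\rangle=L\|\bar r\|$. By convexity and the Lipschitz property,

$$F(\hat x)\le\sum_j\lambda_j[f(z_f^j)+h(z_h^j)]+L\|\bar r\|.$$

Since $\|x^*+v/\mu\|\le2R$, we obtain $F(\hat x)-F(x^*)\le\mu G_k+2\delta\le\varepsilon/2+2\delta$. □

**Lemma 2.** *If $G_k>\rho^2$, then $k\le3n\log(1+8LR/(n\varepsilon))$.*

*Proof.* By the minimax theorem there is $u^*$ with $\|u^*\|\le2R$ and $\ell_j(u^*)>\rho^2$ for all $j\le k$. Since $\|r^j\|^2+\rho^2\ge2\rho\|r^j\|$, it follows that $\langle a^j,w^j-u^*\rangle\ge2\rho$.

Let $Z_j=\int p_j$. On the halfspace $\langle a^j,w^j-u\rangle\le0$, Step 4 multiplies the weight by at most $1/e$. Elsewhere it multiplies it by at most $1$. Remark (iv) gives $Z_j\le(1-e^{-1}+e^{-2})Z_{j-1}$, and therefore $\log Z_k\le-0.26k$.

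Let $q$ be the density of $\mathcal N(u^*,\rho^2I)$. Since $\rho^2+\|u^*\|^2/n\le\rho^2+4R^2/n$, the formula for the relative entropy of two Gaussian laws gives

$$\int q\log\frac q{p_0}\le\frac n2\log\Big(1+\frac{4R^2}{n\rho^2}\Big)=\frac n2\log\Big(1+\frac{8LR}{n\varepsilon}\Big).$$

Under $q$, each term $(1-\langle a^j,w^j-u\rangle/\rho)_+$ has mean at most $E(\xi-1)_+<0.09$, where $\xi$ is standard normal. Jensen's inequality yields

$$\log Z_k\ge\int q\log\frac{p_k}q\ge-\frac n2\log\Big(1+\frac{8LR}{n\varepsilon}\Big)-0.09k.$$

The two estimates of $\log Z_k$ prove the claim. □

**Theorem 1.** *On the class $\mathcal P(n,L,R)$ and with $\delta\le\varepsilon/4$, Algorithm I returns a point with $F(\hat x)-\min F\le\varepsilon$ after at most*

$$2+6n\log\Big(1+\frac{8LR}{n\varepsilon}\Big)$$

*subproblems.*

*Proof.* Each iteration poses two subproblems. Apply Lemmas 1 and 2. □

## 3. The Resisting Subproblem Solver

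Following the resisting oracle principle of [16], we construct $f$ and $h$ while a given deterministic method runs. The adversary does not know the answer point in advance, because this point depends on the whole function. It therefore raises the function first and solves the subproblem afterwards.

Fix $d\le n$. The functions will depend only on the first $d$ coordinates. The index $k$ now counts queries.

**Notations**

| | |
|---|---|
| $\pi$ | Projection of $R^n$ onto the first $d$ coordinates |
| $s_k$ | $+1$ if query $k$ concerns $f$, and $-1$ if it concerns $h$ |
| $X_k\subset R^d$ | Compact convex set of possible minimizers |
| $Y_k\subset R^d$ | Compact convex set of possible multipliers |
| $\gamma$ | Standard Gaussian measure on $R^d$ |
| $\bar\alpha,\ \Sigma_\alpha$ | Mean and covariance matrix of a probability measure $\alpha$ |
| $D(\alpha'\mid\alpha)$ | Relative entropy $\int\log(d\alpha'/d\alpha)\,d\alpha'$ |
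| $K(\alpha,\beta)$ | $D(\alpha\mid\gamma)+D(\beta\mid\gamma)$ |

Let $X,Y\subset R^d$ be compact and convex. A *configuration* for $(X,Y)$ is a quadruple $(P,\sigma,\alpha,\beta)$ consisting of an invertible $d\times d$ matrix $P$, a number $\sigma>0$ and two probability measures, such that, with $Q=\sigma P^{-T}$,

$$\operatorname{supp}\alpha\subset P^{-1}X,\qquad\operatorname{supp}\beta\subset Q^{-1}Y,\qquad\langle\bar\alpha,\bar\beta\rangle=0,\qquad K(\alpha,\beta)<\infty .$$

Since $\langle Px,Qy\rangle=\sigma\langle x,y\rangle$, the number $\sigma$ is the scale of the pairing between $X$ and $Y$. Define

$$V(X,Y)=\sup\Big\{\frac d{10}\log\sigma-K(\alpha,\beta)\Big\}, \tag{4}$$

where the supremum is over all configurations and $\sup\emptyset=-\infty$.

Given $s\in\{-1,1\}$, call $y\in Y$ a *safe slope* for $(X,Y,s)$ if

$$V\big(\{x\in X:\ s\langle y,x\rangle+\varepsilon\le0\},\ Y\cap H\big)\ge V(X,Y)-C_0 \tag{5}$$

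whenever $H$ is $R^d$ or a closed halfspace containing $y$. The absolute constant $C_0$ is fixed in Lemma 7.

**Algorithm II: resisting subproblem solver.**

**Step 0:** `Initialization`
Set $f=h=0$. Let $X_0$ and $Y_0$ be the closed balls in $R^d$ with center $0$ and radii $R$ and $L$. Set $k=1$.

**Step 1:** `Choose a slope`
Receive the query $(\varphi,m_k)$. Choose a safe slope $y^k$ for $(X_{k-1},Y_{k-1},s_k)$.

**Step 2:** `Raise the function`
Replace $\varphi$ by $\max\{\varphi,\ s_k\langle y^k,\pi(\cdot)\rangle+\varepsilon\}$, and set

$$X_k=\{x\in X_{k-1}:\ s_k\langle y^k,x\rangle+\varepsilon\le0\}.$$

**Step 3:** `Solve the subproblem`
Return an exact answer $z^k$, $v_k=\varphi(z^k)$, $g^k$ for the current function $\varphi$.

**Step 4:** `Update the multipliers`
Set

$$Y_k=\{y\in Y_{k-1}:\ s_k\langle y,\pi z^k\rangle+\varepsilon\le v_k\}.$$

Increase $k$ by one and go to Step 1.

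**End of Algorithm II**

By Step 2, the slope $y^k$ satisfies the inequality in Step 4. Hence (5) gives

$$V(X_k,Y_k)\ge V(X_{k-1},Y_{k-1})-C_0. \tag{6}$$

Suppose that the method makes $N$ queries and returns $\hat x$. We append two queries, one for $f$ and one for $h$, whose model is the indicator function of $\{\hat x\}$.

**Lemma 3.** *Suppose that Algorithm II completes these $N+2$ iterations and that $X_{N+2}$ and $Y_{N+2}$ are nonempty. Then the final functions $f,h$ are polyhedral and $L$-Lipschitz, and they form a problem in $\mathcal P(n,L,R)$. All answers given are exact for this problem, and $F(\hat x)-\min F\ge2\varepsilon$.*

*Proof.* Each function is the maximum of $0$ and finitely many affine functions with slopes of norm at most $L$. Both vanish at $(x,0)\in R^n$ for every $x\in X_{N+2}$. Thus $\min F=0$, and it is attained in the ball of radius $R$.

Let $j<k$ and $s_j=s_k$. Since $y^k\in Y_j$, the affine function added at iteration $k$ is at most $v_j$ at $z^j$. So the final function $\varphi$ lies above its version at iteration $j$ and agrees with it at $z^j$. It follows that $g^j\in\partial\varphi(z^j)$. Therefore answer $j$ remains exact.

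Finally, take $y\in Y_{N+2}$. The last two iterations give $f(\hat x)\ge\langle y,\pi\hat x\rangle+\varepsilon$ and $h(\hat x)\ge-\langle y,\pi\hat x\rangle+\varepsilon$. Their sum is the required inequality. □

## 4. Complexity analysis

We first show how to move the means of two measures at a bounded cost in entropy. We then apply this to a maximizer of (4) to find safe slopes in all sufficiently large dimensions. Small dimensions are treated separately.

A *convex body* is a compact convex set with nonempty interior. A probability measure $\alpha$ is a *tilted measure* on a convex body $C$, with *tilt* $u\in R^d$, if $d\alpha/d\gamma$ is proportional to $e^{\langle u,x\rangle}$ on $C$ and vanishes outside $C$. Let $\alpha$ be such a measure, and let $\alpha'$ be a probability measure on $C$ with $D(\alpha'\mid\gamma)<\infty$. We use four standard facts.

**(F1)** By the Brascamp–Lieb inequality [5], $0\prec\Sigma_\alpha\preceq I$.

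**(F2)** Talagrand's inequality for strongly log-concave measures [18, 4] states that $W_2(\alpha',\alpha)^2\le2D(\alpha'\mid\alpha)$, where $W_2$ is the quadratic Wasserstein distance. In particular, if $D(\alpha'\mid\alpha)\le1$, then

$$\|\bar\alpha'-\bar\alpha\|\le2,\qquad\big|(\operatorname{tr}\Sigma_{\alpha'})^{1/2}-(\operatorname{tr}\Sigma_\alpha)^{1/2}\big|\le2 .$$

**(F3)** Since $\log(d\alpha/d\gamma)$ is affine on $C$,

$$D(\alpha'\mid\gamma)=D(\alpha\mid\gamma)+D(\alpha'\mid\alpha)+\langle u,\bar\alpha'-\bar\alpha\rangle. \tag{7}$$

The point $\bar\alpha'$ is interior to $C$, so it is the mean of a tilted measure $\alpha^*$ on $C$. Its tilt minimizes the coercive function $v\mapsto\log\int_Ce^{\langle v,x-\bar\alpha'\rangle}d\gamma$. By (7), $\alpha^*$ is the unique minimizer of $D(\cdot\mid\gamma)$, and also of $D(\cdot\mid\alpha)$, among measures on $C$ with mean $\bar\alpha'$.

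**(F4)** A log-concave density on the line with standard deviation $\kappa$ is bounded by $1/\kappa$, see [14]. Hence a random variable $\xi$ with such a density satisfies $E|\xi-E\xi|\ge\kappa/4$.

**Lemma 4.** *Let $\alpha$ be a tilted measure on $C$, and let $\langle w,\Sigma_\alpha^{-1}w\rangle\le1/64$. Then there is a tilted measure $\alpha'$ on $C$ with $\bar\alpha'=\bar\alpha+w$ and $D(\alpha'\mid\alpha)\le1$.*

*Proof.* Consider the set of vectors $\int\psi(x)(x-\bar\alpha)\,d\alpha$, where $\psi$ ranges over measurable functions with $0\le\psi\le1$. This set is convex, and it is compact by weak* compactness. Linear marginals of $\alpha$ are log-concave, so (F4) bounds its support function at $\theta$ from below:

$$\int\langle\theta,x-\bar\alpha\rangle_+\,d\alpha=\frac12\int|\langle\theta,x-\bar\alpha\rangle|\,d\alpha\ge\frac18\langle\theta,\Sigma_\alpha\theta\rangle^{1/2}\ge\langle\theta,w\rangle .$$

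Thus $w$ belongs to the set. For a corresponding $\psi$, the function $1+\psi-\int\psi\,d\alpha$ is a probability density with respect to $\alpha$ and is at most $2$. The resulting measure has mean $\bar\alpha+w$ and relative entropy at most $\log2$ with respect to $\alpha$. By (F3), the tilted measure with the same mean has no larger relative entropy. □

For $B\ge1$, call a pair $(\alpha,\beta)$ of tilted measures *$B$-regular* if

$$\|\bar\alpha\|,\ \|\bar\beta\|\le B,\qquad(\operatorname{tr}\Sigma_\alpha)^{1/2},\ (\operatorname{tr}\Sigma_\beta)^{1/2}\ge(0.9d)^{1/2}-B .$$

Put $\Gamma(B)=B+2\lceil128(B^2+1)\rceil$.

**Lemma 5.** *For each $B\ge1$ there is $d(B)$ with the following property. Let $d\ge d(B)$, let $(\alpha,\beta)$ be $B$-regular, and let $|t|\le1$. Then there is a $\Gamma(B)$-regular pair $(\alpha',\beta')$ on the same two bodies such that*

$$\langle\bar\alpha',\bar\beta'\rangle=t,\qquad K(\alpha',\beta')\le K(\alpha,\beta)+\Gamma(B).$$

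*Proof.* Choose $d(B)\ge25$ so large that $(0.9d)^{1/2}-\Gamma(B)\ge(0.8d)^{1/2}$ for all $d\ge d(B)$. Put $J=\lceil128(B^2+1)\rceil$ and $\tau=(t-\langle\bar\alpha,\bar\beta\rangle)/J$, so that $|\tau|\le1/128$. We make $J$ moves. Each move adds $\tau$ to the inner product of the means, at most $2$ to the regularity constant, and at most $2$ to $K$.

Before a move, both covariance matrices have trace at least $0.8d$. By (F1), each has at most $0.4d$ eigenvalues below $1/2$. Their spectral subspaces for the eigenvalues in $[1/2,1]$ therefore intersect in a subspace of dimension at least $0.2d\ge5$. In this subspace choose $w$ with $\|w\|^2=|\tau|$ that is orthogonal to the two current means and to the two current tilts.

For either covariance matrix $\Sigma$ we have $\langle w,\Sigma^{-1}w\rangle\le2|\tau|\le1/64$. Use Lemma 4 to shift the first mean by $w$ and the second by $\operatorname{sign}(\tau)w$. The inner product changes by exactly $\tau$. By (F2), the regularity constant grows by at most $2$. The last term of (7) vanishes for both measures, so $K$ grows by at most $2$. □

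**Lemma 6.** *Let $X\subset X_0$ and $Y\subset Y_0$ be compact convex sets with $V(X,Y)>-\infty$. Then the supremum in (4) is attained. In every maximizing configuration, $(\alpha,\beta)$ is a $1$-regular pair of tilted measures on $P^{-1}X$ and $Q^{-1}Y$.*

*Proof.* Consider any configuration, and let $b_1,\dots,b_d$ be the singular values of $P$. The sets $P^{-1}X$ and $Q^{-1}Y$ lie in rotated boxes with half-sides $R/b_i$ and $Lb_i/\sigma$, respectively. An interval of half-length $a$ has standard Gaussian measure at most $\min\{1,a\}$. Also $D(\alpha\mid\gamma)\ge-\log\gamma(\operatorname{supp}\alpha)$, and likewise for $\beta$. Hence

$$K(\alpha,\beta)\ge\sum_{i=1}^d\Big[\Big(\log\frac{b_i}R\Big)_++\Big(\log\frac\sigma{Lb_i}\Big)_+\Big]\ge d\Big(\log\frac\sigma{LR}\Big)_+. \tag{8}$$

Along a maximizing sequence, (8) keeps $\sigma$ in a compact subset of $(0,\infty)$. Then $K$ is bounded, and (8) keeps every $b_i$ in such a subset too. The measures are thus supported in a common compact set. Pass to a subsequence along which $P$ and $\sigma$ converge and the measures converge weakly. The support conditions and the orthogonality of the means pass to the limit. Since relative entropy is weakly lower semicontinuous, the limit is a maximizing configuration.

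Now fix a maximizer. Its measures are absolutely continuous, so $P^{-1}X$ and $Q^{-1}Y$ are convex bodies. By (F3), both measures are tilted. Let $S_\alpha=\Sigma_\alpha+\bar\alpha\bar\alpha^T$ and $S_\beta=\Sigma_\beta+\bar\beta\bar\beta^T$. The image $M\alpha$ of $\alpha$ under an invertible matrix $M$ satisfies

$$D(M\alpha\mid\gamma)=D(\alpha\mid\gamma)-\log|\det M|+\tfrac12\operatorname{tr}\big((M^TM-I)S_\alpha\big).$$

For every symmetric matrix $A$ and every real $t$, both

$$(Pe^{-tA},\ \sigma,\ e^{tA}\alpha,\ e^{-tA}\beta)\qquad\text{and}\qquad(e^{-t}P,\ e^{-t}\sigma,\ (e^tI)\alpha,\ \beta)$$

are configurations for $(X,Y)$. Along each family, the objective in (4) has derivative zero at $t=0$. The first family gives $\operatorname{tr}A(S_\alpha-S_\beta)=0$, and the second gives $-d/10+d-\operatorname{tr}S_\alpha=0$. Therefore

$$S_\alpha=S_\beta,\qquad\operatorname{tr}S_\alpha=0.9d .$$

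Using $\langle\bar\alpha,\bar\beta\rangle=0$ and (F1), we get

$$\|\bar\beta\|^4\le\langle\bar\beta,S_\beta\bar\beta\rangle=\langle\bar\beta,S_\alpha\bar\beta\rangle=\langle\bar\beta,\Sigma_\alpha\bar\beta\rangle\le\|\bar\beta\|^2 .$$

Thus $\|\bar\beta\|\le1$, and by symmetry $\|\bar\alpha\|\le1$. Both covariance matrices then have trace at least $0.9d-1$, which gives $1$-regularity. □

**Lemma 7.** *There are absolute constants $C_0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $X\subset X_0$ and $Y\subset Y_0$ be compact convex sets with $V(X,Y)\ge\frac d{10}\log\varepsilon$. Then a safe slope for $(X,Y,s)$ exists for both signs $s$.*

*Proof.* Set

$$B_1=\Gamma(1),\qquad B_2=\Gamma(B_1+2),\qquad\kappa_0=8(B_1+B_2+1),$$

$$C_0=B_1+B_2+2+2e\kappa_0,\qquad d_0=\max\{d(1),\,d(B_1+2)\}.$$

Take a maximizer $(P,\sigma,\alpha,\beta)$ of (4), and put $K_0=K(\alpha,\beta)$. Since $K_0\ge0$, we have $\sigma\ge\varepsilon$. We keep $P$ and $\sigma$ fixed for the rest of the proof.

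*Choice of the slope.* Lemmas 6 and 5 give a $B_1$-regular pair $(\alpha_1,\beta_1)$ on $P^{-1}X$ and $Q^{-1}Y$ with

$$\langle\bar\alpha_1,\bar\beta_1\rangle=-s,\qquad K(\alpha_1,\beta_1)\le K_0+B_1 .$$

Let $y=Q\bar\beta_1\in Y$. Then

$$s\langle y,P\bar\alpha_1\rangle+\varepsilon=\varepsilon-\sigma\le0. \tag{9}$$

*A bound on the tilts.* Let $u$ be the tilt of $\alpha_1$, and put $\kappa=\langle u,\Sigma_{\alpha_1}u\rangle^{1/2}$. We claim that $\kappa\le\kappa_0$. If $u\ne0$, the vector $w=-\Sigma_{\alpha_1}u/(8\kappa)$ satisfies

$$\langle w,\Sigma_{\alpha_1}^{-1}w\rangle=1/64,\qquad\langle u,w\rangle=-\kappa/8.$$

Shift the mean of $\alpha_1$ by $w$ using Lemma 4. By (F2) and (7), the new pair is $(B_1+2)$-regular and has $K\le K_0+B_1+1-\kappa/8$. Lemma 5 makes its means orthogonal at a further cost of at most $B_2$. The result is a configuration for $(X,Y)$ with the same $\sigma$, so maximality gives

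$$K_0\le K_0+B_1+1-\kappa/8+B_2 .$$

This proves the claim. The same argument applies to the tilt of $\beta_1$.

*The two cuts.* Let $X'=\{x\in X:s\langle y,x\rangle+\varepsilon\le0\}$, and let $H$ be as in (5). By (9), the condition $y\in H$ and Grünbaum's inequality,

$$\alpha_1(P^{-1}X')\ge1/e,\qquad\beta_1(Q^{-1}(Y\cap H))\ge1/e .$$

Condition $\alpha_1$ and $\beta_1$ on these sets. This gives tilted measures $\alpha_2$ and $\beta_2$ on the smaller bodies. Since $d\alpha_2/d\alpha_1\le e$, we have $D(\alpha_2\mid\alpha_1)\le1$ and

$$\langle u,\bar\alpha_2-\bar\alpha_1\rangle\le e\int|\langle u,x-\bar\alpha_1\rangle|\,d\alpha_1\le e\kappa_0 .$$

The same bounds hold for $\beta_2$. By (F2) and (7), the pair $(\alpha_2,\beta_2)$ is $(B_1+2)$-regular, and

$$K(\alpha_2,\beta_2)\le K_0+B_1+2+2e\kappa_0 .$$

A last application of Lemma 5, with $t=0$, produces a configuration for $(X',Y\cap H)$ with the same $\sigma$ and with $K\le K_0+C_0$. This proves (5). □

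**Corollary 1.** *If $d_0\le d\le n$, then $N=N(n,L,R,\varepsilon)$ satisfies*

$$C_0(N+1)+2>\frac d{10}\log\frac{LR}{2d\varepsilon}.$$

*Proof.* Let $\alpha=\beta$ be $\gamma$ conditioned on the centered ball of radius $\sqrt{2d}$. By Markov's inequality this ball has mass at least $1/2$. Taking $P=(R/\sqrt{2d})I$ and $\sigma=LR/(2d)$ shows that

$$V(X_0,Y_0)\ge\frac d{10}\log\frac{LR}{2d}-2 .$$

Suppose that the assertion fails, and run Algorithm II against a method that makes $N$ queries. By (6), Lemma 7 and induction, $V(X_{k-1},Y_{k-1})\ge\frac d{10}\log\varepsilon$ and iteration $k$ can be performed, for every $k\le N+2$. Moreover $V(X_{N+2},Y_{N+2})>-\infty$, so both final sets are nonempty. By Lemma 3 the method has error at least $2\varepsilon$ on some problem in the class. This contradicts the definition of $N$. □

For bounded $n$, a one-dimensional construction is enough.

**Lemma 8.** *For all $n\ge1$ and $0<\varepsilon\le LR/2$, the number $N=N(n,L,R,\varepsilon)$ satisfies $N\ge1$ and $64^{N+2}\ge2LR/\varepsilon$.*

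*Proof.* We use functions of the first coordinate only, and identify each point with that coordinate. A method without queries fails on one of the two problems $f(x)=L|x\pm R|$, $h=0$. Thus $N\ge1$.

For the second bound we maintain an affine function $\ell$, an interval $I=[c-r,c+r]$ and a number $a>0$ with two properties.

(a) On $I$ we have $f-\ell\le-ar$ and $h+\ell\le-ar$.

(b) At every earlier answer point $z$ of $f$ we have $(f-\ell)(z)\ge a(|z-c|+r)$. The same bound holds for $h+\ell$ at every earlier answer point of $h$.

Initially $\ell=0$, $c=0$, $r=R$, $a=L$ and $f=h=-LR$.

Consider a query for $f$. A query for $h$ is treated symmetrically, with $-\ell$ in place of $\ell$. Replace $f$ by $\max\{f,\ell\}$, which by (b) preserves all earlier answers, and give an exact answer $z$. After a translation and a reflection we may assume $c=0$ and $z\ge0$. Put

$$\ell'(x)=\ell(x)-\frac a4\Big(x+\frac r2\Big),\qquad c'=-\frac{7r}8,\qquad r'=\frac r8,\qquad a'=\frac a8 .$$

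On $I'=[-r,-3r/4]$ we have $f=\ell$ and $ar/16\le\ell'-\ell\le ar/8$, so (a) persists. At the new answer point,

$$(f-\ell')(z)\ge\frac a4\Big(z+\frac r2\Big)\ge\frac a8(z+r)=a'(|z-c'|+r').$$

At an earlier answer point $x$, the left side in (b) is now at least

$$a(|x|+r)-\frac a4\Big(|x|+\frac r2\Big)\ge\frac a8(|x|+r)\ge a'(|x-c'|+r').$$

So (b) persists as well. All slopes are at most $\frac L4\sum_{j\ge0}8^{-j}<L$ in absolute value.

After the $N$ queries, append evaluations of $f$ and $h$ at the output $\hat x$. Then replace $f$ by $\max\{f,\ell\}$ and $h$ by $\max\{h,-\ell\}$. All answers remain exact. Now $F\ge0$ everywhere and $F=0$ on $I\subset[-R,R]$, while (b) gives $F(\hat x)\ge2ar=2LR\cdot64^{-(N+2)}$. □

We can now collect the results.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $n\ge1$, $L,R>0$ and $0<\varepsilon\le LR/2$, the deterministic complexity of the class $\mathcal P(n,L,R)$ satisfies*

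$$c\,n\log\Big(1+\frac{LR}{n\varepsilon}\Big)\le N(n,L,R,\varepsilon)\le50\,n\log\Big(1+\frac{LR}{n\varepsilon}\Big).$$

*Moreover:*

(1) *the lower bound holds already for problems in which both functions are polyhedral and $L$-Lipschitz;*

(2) *Algorithm I attains the upper bound with $\varepsilon/4$-answers.*

*Proof.* Put $\omega=LR/\varepsilon\ge2$, $\Lambda=n\log(1+\omega/n)$ and $N=N(n,L,R,\varepsilon)$. Then $1<\log(1+\omega)\le\Lambda\le\omega$. The bound of Theorem 1 is at most $2+48\Lambda\le50\Lambda$. This proves the upper bound and (2).

For the lower bound let $d=\min\{n,\lfloor\omega/8\rfloor\}$, and recall that $N\ge1$.

Suppose first that $d\ge d_0$. Corollary 1 gives

$$(2C_0+2)N\ge\frac d{10}\log\frac\omega{2d}.$$

If $d=n$, then $\omega/n\ge8$ and $d\log(\omega/(2d))\ge\Lambda/2$. Otherwise $\omega/16\le d\le\omega/8$, and $d\log(\omega/(2d))\ge\omega/16\ge\Lambda/16$.

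Suppose next that $d<d_0$, where we take $d_0$ to be an integer. If $n<d_0$, then $\Lambda\le d_0\log(2\omega)$, and Lemma 8 gives $\log(2\omega)\le3N\log64$. Otherwise $\omega<8d_0$, and $\Lambda\le8d_0N$.

In every case $N\ge c\Lambda$ with an absolute constant $c$. The functions constructed in Lemmas 3 and 8 are polyhedral and $L$-Lipschitz, which proves (1). □

When also $\varepsilon\le LR/n^2$, the order in Theorem 2 is $n\log(LR/\varepsilon)$. For two $L$-Lipschitz functions, the center of gravity method reaches this order with values and subgradients alone. In this range, exact subproblem solutions therefore save only a constant factor in the deterministic worst case, whatever models are used.

The inner loops of [11, 12] approximate a proximal point of the sum. Theorem 2 determines the cost of this task too.

**Corollary 2.** *Let $\bar x\in R^n$, $\mu>0$ and $0<\varepsilon\le L^2/(8\mu)$. Consider all pairs with $f$ convex and $L$-Lipschitz and $h$ closed, proper and convex. The least worst-case number of exactly answered queries with which a deterministic method minimizes $F+\frac\mu2\|\cdot-\bar x\|^2$ to within $\varepsilon$ is*

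$$\Theta\Big(n\log\Big(1+\frac L{n\sqrt{\mu\varepsilon}}\Big)\Big).$$

*Proof.* Assume $\bar x=0$ and put $\omega=L/\sqrt{2\mu\varepsilon}\ge2$.

For the lower bound take $R=\sqrt{2\varepsilon/\mu}$. On $\mathcal P(n,L,R)$, an $\varepsilon$-minimizer of the regularized function is a $2\varepsilon$-minimizer of $F$. Since $LR/(2\varepsilon)=\omega$, Theorem 2 applies.

For the upper bound put $h_\mu=h+\frac\mu2\|\cdot\|^2$. A query for $h_\mu$ is a query for $h$ with a modified model. One query gives the minimizer $x^0$ of $h_\mu$. By strong monotonicity of $\partial h_\mu$, the minimizer $p$ of $f+h_\mu$ satisfies $\|x^0-p\|\le L/\mu$.

Let $R_j=2^{-j}L/\mu$ and $J=\lceil\log_2\min\{n,\omega\}\rceil$. For $j=0,\dots,J-1$, apply Algorithm I to $f+h_\mu$ with origin $x^j$, radius $R_j$ and accuracy $\mu R_j^2/8$. By strong convexity its output $x^{j+1}$ satisfies $\|x^{j+1}-p\|\le R_{j+1}$. By Theorem 1, run $j$ uses $O(2^j)$ queries, so these runs use $O(\min\{n,\omega\})$ in total. A final run with origin $x^J$, radius $R_J$ and accuracy $\varepsilon$ uses at most

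$$2+6n\log\Big(1+\frac{16\,\omega^2}{n\min\{n,\omega\}}\Big)$$

queries. Both counts are $O(n\log(1+\omega/n))$. □

## References

1. Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, Advances in Neural Information Processing Systems **28** (2015).
2. M. Barré, A. B. Taylor and F. Bach, *Principled analyses and design of first-order methods with inexact proximal operators*, arXiv:2006.06041.
3. J. F. Benders, *Partitioning procedures for solving mixed-variables programming problems*, Numer. Math. **4** (1962) 238–252.
4. S. G. Bobkov and M. Ledoux, *From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities*, Geom. Funct. Anal. **10** (2000) 1028–1052.
5. H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal. **22** (1976) 366–389.
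6. G. B. Dantzig and P. Wolfe, *The decomposition algorithm for linear programs*, Econometrica **29** (1961) 767–778.
7. D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, arXiv:1406.4834.
8. Y. Du, X. Lin and A. Ruszczyński, *Selective linearization for multi-block convex optimization*, arXiv:1511.01716.
9. Z. Huang, L. Khachiyan and K. Sikorski, *Approximating fixed points of weakly contracting mappings*, J. Complexity **15** (1999) 200–213.
10. S. M. Kakade and A. Y. Ng, *Online bounds for Bayesian algorithms*, Advances in Neural Information Processing Systems **17** (2004).
11. K. C. Kiwiel, C. H. Rosa and A. Ruszczyński, *Proximal decomposition via alternating linearization*, SIAM J. Optim. **9** (1999) 668–689.
12. D. Li, L.-P. Pang and Z.-Q. Xia, *An approximate alternating linearization decomposition method*, J. Appl. Math. & Informatics **28** (2010) 1249–1262.
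13. P. L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal. **16** (1979) 964–979.
14. L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms **30** (2007) 307–358.
15. A. Nemirovski, S. Onn and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. **35** (2010) 52–78.
16. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
17. J. Rasch and A. Chambolle, *Inexact first-order primal-dual algorithms*, arXiv:1803.10576.
18. M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal. **6** (1996) 587–600.
19. J. N. Tsitsiklis and Z.-Q. Luo, *Communication complexity of convex optimization*, J. Complexity **3** (1987) 231–243.
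20. B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems **29** (2016).
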